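# A Short Proof of the Regret Bounds for Online Parameter-Free Fine Tuning on Heterogeneous Sequences of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-free fine tuning transfers knowledge along a sequence of tasks with no step size to tune. For heterogeneous tasks with side information, Xia gave such a method in an aggressive and a lazy variant and bounded the across-tasks regret of both. The hard step of that analysis is imported: it is the regret bound for Krichevsky–Trofimov coin betting, which rests on estimates for the Gamma and Lambert functions. We give a short self-contained proof of both across-tasks bounds, for the same algorithms and with the same constants. The bettor's wealth dominates the integral of $\exp(\lambda S)/\cosh^N\lambda$, up to normalization, and the inequality $\cosh\lambda\le\exp(\lambda^2/2)$ reduces this to a Gaussian integral. The proof also shows that the constant 24 in the logarithmic factor can be replaced by 1.

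## Chapter 1. Introduction

### 1.1 Motivation

A learner facing related tasks can save data by starting each task from a good point. When the tasks fall into different groups, that point should depend on side information about the task. The method of [15] learns this dependence online. It represents every unknown as a direction, learned by projected subgradient descent, times a magnitude, learned by betting on a coin.

The main guarantee is [15, Theorem 4.3], and its lazy counterpart is [15, Theorem 4.4]. Their proofs split the regret into six terms and quote a known bound for each. The bound for the directions takes a few lines. Nearly all of the difficulty lies in the bound for the magnitudes, quoted from [12, Corollary 5], so this is the step that a simpler proof has to address.

### 1.2 Related Work & Contributions

The method of [15] combines the parameter-free transfer of [5] with the conditioning of [4]. The magnitude-direction decomposition is due to [3], the betting rule to Krichevsky and Trofimov (KT) [9], and its use in online optimization to [12].

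The analysis in [12] introduces a potential built from Gamma functions. It proves logarithmic convexity and a one-step inequality for that potential, and bounds it below by a Gaussian expression using Gamma-function estimates. It then applies reward-regret duality [10] and estimates a Fenchel conjugate through the Lambert function.

A second route starts from the log-loss regret of the KT estimator [2, Chapter 9]. It also needs Pinsker's inequality, an extension from binary to continuous coins, and the conversion from wealth to regret; see [11] and [12, Section 4]. The interpretation of coin betting as a posterior mean under a Beta prior is developed in [14]. More recently, [7] recovered KT betting from a general theory of follow-the-regularized-leader on a lifted cone.

We simplify the two substantial steps.

1. **The wealth bound.** Our potential is the classical one: the substitution $z=(1+\tanh\lambda)/2$ turns it into the Beta integral behind [9, 12, 14]. We keep it as an integral in $\lambda$ and never evaluate it. One pointwise inequality then gives the induction for all coins in $[-1,1]$, and a second gives the Gaussian lower bound. No Gamma function, Stirling estimate, log-loss regret bound or Pinsker inequality is needed.
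2. **From wealth to regret.** A check of two cases replaces the Fenchel conjugate and the Lambert function.

The individual tools are old. The two pointwise inequalities come from the proof of the Hoeffding–Azuma inequality [1, 8]. Computing a conjugate posterior mean by integrating a derivative is the device of Diaconis and Ylvisaker [6], and integrating over $\lambda$ is the method of mixtures [13]. The argument for the directions is Zinkevich's [16], and the final splitting across tasks follows [5, 15]. Our contribution is the resulting analysis of the bettor, which we have not seen in this form.

### 1.3 Outline

Chapter 2 fixes the setting, and Chapter 3 describes the learner from which both variants are built. Chapter 4 states the bounds and sketches the ideas. Appendix A contains the complete proof, which invokes none of the cited results.

# Part I. Background

## Chapter 2. Fine Tuning Framework

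There are $T$ tasks with $n$ datapoints each. Task $t$ comes with side information $s_t\in\mathcal S$, and a feature map $\Phi:\mathcal S\to\mathbb R^k$ is fixed. At step $i$ of task $t$, the learner chooses $w_{t,i}\in\mathbb R^d$ and pays $\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)$. It then computes

$$g_{t,i}=h_{t,i}\,x_{t,i},\qquad h_{t,i}\in\partial\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle).$$

The assumptions are those of [15], with constants $L,R,K>0$.

**Assumption 1** (Lipschitz Loss and Bounded Inputs). *Each $\ell_{t,i}:\mathbb R\to\mathbb R$ is convex and $L$-Lipschitz, and $\|x_{t,i}\|\le R$.*

**Assumption 2** (Bounded Features). *Every $s\in\mathcal S$ satisfies $\|\Phi(s)\|\le K$.*

Since $|h_{t,i}|\le L$, they give

$$\|g_{t,i}\|\le RL,\qquad \|g_{t,i}\Phi(s_t)^\top\|_F=\|g_{t,i}\|\,\|\Phi(s_t)\|\le RLK.\tag{2.1}$$

A conditioning function $\tau_{M,b}(s)=M\Phi(s)+b$, with $M\in\mathbb R^{d\times k}$ and $b\in\mathbb R^d$, assigns a starting point to each task. As in [15], the letters $e,E,\mathscr E>0$ denote initial wealths, and

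$$\Psi(a)=\sqrt{\log(1+24a^2)}.$$

## Chapter 3. Parameter-Free Online Learning

Both variants consist of copies of one learner. It runs in a Euclidean space $\mathcal H$, which is either $\mathbb R^d$ or $\mathbb R^{d\times k}$ with the Frobenius inner product. We write $\mathrm{proj}$ for the projection onto the closed unit ball of $\mathcal H$.

> **Algorithm 1** Magnitude-Direction Learner (the updates of [15, Algorithm 7])
>
> **Input** initial wealth $\epsilon>0$, bound $Q>0$
>
> **Initialize** direction $v_1=0$, wealth $u_1=\epsilon$, betting fraction $\beta_1=0$
>
> **For** $i=1,\dots,N$
>
> - Output $\xi_i=\beta_iu_iv_i$
> - Receive $q_i\in\mathcal H$ with $\|q_i\|\le Q$, and define the coin $c_i=-\langle q_i,v_i\rangle/Q$
> - Update $v_{i+1}=\mathrm{proj}\big(v_i-\sqrt{2/i}\;q_i/Q\big)$
> - Update $u_{i+1}=(1+c_i\beta_i)u_i$ and $\beta_{i+1}=\big((i-1)\beta_i+c_i\big)/i$
>
> **End**

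Let $S_i=c_1+\dots+c_i$. Every coin lies in $[-1,1]$, and $c_1=0$ because $v_1=0$. Therefore

$$\beta_{i+1}=S_i/i,\qquad |S_i|\le i-1.\tag{3.1}$$

All our statements about Algorithm 1 hold for every admissible sequence $(q_i)$, so the $q_i$ may depend on the outputs in any way. The directions obey the following standard bound.

**Proposition 3.1** (Linear Regret Bound for the Directions, after [16]). *If $\|v\|\le1$, then*

$$\sum_{i=1}^N\langle q_i,v_i-v\rangle\le 2Q\sqrt{2N}.$$

*Proof Sketch.* Expand the squared distance to $v$ and sum by parts. See Appendix A.1. □

# Part II. Our Proof

## Chapter 4. Regret Bounds for a Heterogeneous Sequence

### 4.1 Coin Betting

The central estimate says that the wealth is large whenever the coins are biased.

**Proposition 4.1** (Wealth Bound for Algorithm 1). *For every $N\ge1$,*

$$u_{N+1}\ \ge\ \frac{\epsilon}{\pi}\int_{\mathbb R}\frac{\exp(\lambda S_N)}{\cosh^N\lambda}\,d\lambda\ \ge\ \epsilon\sqrt{\frac{2}{\pi N}}\,\exp\Big(\frac{S_N^2}{2N}\Big).$$

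*Proof Sketch.* A new coin $c$ multiplies the integrand by at most $1+c\tanh\lambda$. The average of $\tanh\lambda$, weighted by the integrand, is exactly the betting fraction. So the integral grows no faster than the wealth. The second inequality comes from $\cosh\lambda\le\exp(\lambda^2/2)$. See Appendix A.2. □

**Remark.** The fact that $c_1=0$ is needed. The KT rule of [12] is $\beta_{i+1}=S_i/(i+1)$, whereas the rule printed in [5, 15] is $S_i/i$. On the coins $-1,1,1,\dots$, the printed rule loses all its wealth in round two and has regret $N-2+\epsilon$ against the scalar $1$. Hence [15, Proposition 3.2] fails as printed for general coins. When $c_1=0$, the printed rule is the KT rule run on $c_2,c_3,\dots$, so the main theorems are unaffected. We prove them for the printed rule.

### 4.2 Within-Task Algorithm

The next bound applies to the within-task learner, and equally to the learners of $M$ and $b$.

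**Proposition 4.2** (Linear Regret Bound for Algorithm 1). *For every $w\in\mathcal H$,*

$$\sum_{i=1}^N\langle q_i,\xi_i-w\rangle\le Q\Big[\epsilon+\Big(2\sqrt2+\Psi\big(\epsilon^{-1}\|w\|N\big)\Big)\|w\|\sqrt N\Big].$$

*Proof Sketch.* After Proposition 3.1, only $\|w\|S_N-u_{N+1}$ remains to be bounded. If $S_N$ exceeds $\sqrt N\,\Psi(\epsilon^{-1}\|w\|N)$, Proposition 4.1 shows that the wealth covers the excess. See Appendix A.3. □

### 4.3 Estimating the conditioning function from data

For each task $t$, a fresh copy of Algorithm 1 with $(\epsilon,Q)=(e,RL)$ receives $g_{t,1},\dots,g_{t,n}$ and outputs $\xi_{t,1},\dots,\xi_{t,n}$. Two further copies run across all tasks and learn $M$ and $b$. The variants differ only in how often these two are updated.

Given target vectors $(w_t)_{t=1}^T$ and a pair $(M,b)$, put $\delta_t=w_t-M\Phi(s_t)-b$ and

$$\mathrm{Var}(\tau_{M,b})=\frac1T\sum_{t=1}^T\|\delta_t\|,\qquad \widehat{\mathrm{Var}}(\tau_{M,b})=\frac1T\sum_{t=1}^T\Psi\big(e^{-1}\|\delta_t\|n\big)\|\delta_t\|.$$

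#### Aggressive Variant

This is [15, Algorithm 8]. At global step $j=(t-1)n+i$, the two outer copies act as follows.

- The matrix copy, with $(\epsilon,Q)=(\mathscr E,RLK)$, outputs $M_j$ and receives $g_{t,i}\Phi(s_t)^\top$.
- The shift copy, with $(\epsilon,Q)=(E,RL)$, outputs $b_j$ and receives $g_{t,i}$.

The weight vector played is $w_{t,i}=\xi_{t,i}+M_j\Phi(s_t)+b_j$.

**Theorem 4.3** (Across-Tasks Regret Bound, Aggressive Variant, [15, Theorem 4.3]). *Under Assumptions 1 and 2, all $w_1,\dots,w_T\in\mathbb R^d$, $M\in\mathbb R^{d\times k}$ and $b\in\mathbb R^d$ satisfy*

$$\sum_{t=1}^T\sum_{i=1}^n\Big[\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)-\ell_{t,i}(\langle x_{t,i},w_t\rangle)\Big]\le\sum_{t=1}^T\sum_{i=1}^n\langle g_{t,i},w_{t,i}-w_t\rangle\le A+B+C,\tag{4.1}$$

*where*

$$\begin{aligned}
A&=RL\Big[eT+\Big(2\sqrt2\,\mathrm{Var}(\tau_{M,b})+\widehat{\mathrm{Var}}(\tau_{M,b})\Big)\sqrt n\,T\Big],\\
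B&=RLK\Big[\mathscr E+\Big(2\sqrt2+\Psi\big(\mathscr E^{-1}\|M\|_F\,nT\big)\Big)\|M\|_F\sqrt{nT}\Big],\\
C&=RL\Big[E+\Big(2\sqrt2+\Psi\big(E^{-1}\|b\|\,nT\big)\Big)\|b\|\sqrt{nT}\Big].
\end{aligned}$$

*Proof Sketch.* The linear regret is the sum of the linear regrets of the copies, and Proposition 4.2 bounds each one. See Appendix A.4. □

#### Lazy Variant

This is [15, Algorithm 9]. The outer copies take one step per task. Let $G_t=\sum_{i=1}^ng_{t,i}$.

- The matrix copy, with $(\epsilon,Q)=(\mathscr E,nRLK)$, outputs $M_t$ and receives $G_t\Phi(s_t)^\top$.
- The shift copy, with $(\epsilon,Q)=(E,nRL)$, outputs $b_t$ and receives $G_t$.

The weight vector played is $w_{t,i}=\xi_{t,i}+M_t\Phi(s_t)+b_t$.

**Theorem 4.4** (Across-Tasks Regret Bound, Lazy Variant, [15, Theorem 4.4]). *Under the hypotheses of Theorem 4.3, the lazy variant satisfies (4.1) with the same $A$ and with*

$$\begin{aligned}
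B&=RLK\Big[\mathscr En+\Big(2\sqrt2+\Psi\big(\mathscr E^{-1}\|M\|_F\,T\big)\Big)\|M\|_F\,n\sqrt T\Big],\\
C&=RL\Big[En+\Big(2\sqrt2+\Psi\big(E^{-1}\|b\|\,T\big)\Big)\|b\|\,n\sqrt T\Big].
\end{aligned}$$

*Proof Sketch.* Use the same splitting, and sum the two outer terms within each task first. See Appendix A.4. □

# Part III. Conclusions

## Chapter 5. Conclusions

Both across-tasks bounds follow from one integral comparison and the usual telescoping argument for gradient descent. The shorter proof loses nothing in the constants. It uses only that $\Psi(a)\ge0$ and $\exp(\Psi(a)^2)\ge a^2$, so Proposition 4.2 and Theorems 4.3 and 4.4 remain true with $\sqrt{\log(1+a^2)}$ in place of $\Psi(a)$.

## Appendix A. Proofs of the statements in Chapters 3 and 4

Algorithm 1 depends on $q_i$ only through $q_i/Q$, so we take $Q=1$ in A.1–A.3.

### A.1 Proof of Proposition 3.1

Let $D_i=\|v_i-v\|^2\in[0,4]$. Projection onto the unit ball does not increase the distance to $v$, so

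$$D_{i+1}\le D_i-2\sqrt{2/i}\,\langle q_i,v_i-v\rangle+2/i.$$

Rearrange, sum by parts, and use $\sum_{i\le N}i^{-1/2}\le2\sqrt N$:

$$\begin{aligned}
\sum_{i=1}^N\langle q_i,v_i-v\rangle
&\le\sum_{i=1}^N\frac{\sqrt i\,(D_i-D_{i+1})}{2\sqrt2}+\sum_{i=1}^N\frac1{\sqrt{2i}}\\
&\le\sum_{i=1}^N\frac{(\sqrt i-\sqrt{i-1})\,D_i}{2\sqrt2}+\sqrt{2N}\ \le\ 2\sqrt{2N}.\qquad\square
\end{aligned}$$

### A.2 Proof of Proposition 4.1

Let $f_i(\lambda)=\exp(\lambda S_i)/\cosh^i\lambda$. All integrals are over $\mathbb R$. By (3.1) and $\cosh\lambda\ge\frac12\exp|\lambda|$,

$$0<f_i(\lambda)\le2^i\exp(-|\lambda|),\qquad f_i'(\lambda)=i\,(\beta_{i+1}-\tanh\lambda)\,f_i(\lambda).$$

Thus $f_i$ and $f_i'$ are integrable and $\int f_i'=0$. In other words, $\int f_i\tanh\lambda=\beta_{i+1}\int f_i$.

For $|c|\le1$, convexity in $c$ gives $\exp(c\lambda)\le\cosh\lambda+c\sinh\lambda$, since the two sides agree at $c=\pm1$. Hence, for $1\le i<N$,

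$$\int f_{i+1}=\int f_i\,\frac{\exp(c_{i+1}\lambda)}{\cosh\lambda}\le\int f_i\,(1+c_{i+1}\tanh\lambda)=(1+c_{i+1}\beta_{i+1})\int f_i.$$

The factor $1+c_{i+1}\beta_{i+1}$ is positive, and it is the factor that takes $u_{i+1}$ to $u_{i+2}$. Initially $u_2=\epsilon$ and $\int f_1=\int d\lambda/\cosh\lambda=\pi$. By induction, $u_{N+1}\ge\frac\epsilon\pi\int f_N$.

Finally, $\cosh\lambda\le\exp(\lambda^2/2)$ by comparison of power series, so

$$\int f_N\ge\int\exp\Big(\lambda S_N-\frac{N\lambda^2}2\Big)\,d\lambda=\sqrt{\frac{2\pi}N}\,\exp\Big(\frac{S_N^2}{2N}\Big).\qquad\square$$

### A.3 Proof of Proposition 4.2

Write $w=rv$ with $r=\|w\|$ and $\|v\|\le1$. The updates give $\langle q_i,\xi_i\rangle=u_i-u_{i+1}$ and $-\langle q_i,v\rangle=c_i+\langle q_i,v_i-v\rangle$. By Proposition 3.1,

$$\sum_{i=1}^N\langle q_i,\xi_i-w\rangle\le\epsilon-u_{N+1}+rS_N+2r\sqrt{2N}.$$

Put $\psi=\Psi(rN/\epsilon)$, and define $y$ by $S_N=\sqrt N(\psi+y)$. It remains to show that $r\sqrt N\,y\le u_{N+1}$.

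If $y\le0$, this holds because $u_{N+1}>0$. If $y>0$, then $S_N^2/N\ge\psi^2+y^2$. Proposition 4.1 and the inequality $\exp(z)\ge2z$ then give

$$u_{N+1}^2\ge\frac{2\epsilon^2}{\pi N}\exp(\psi^2)\exp(y^2)\ge\frac{2\epsilon^2}{\pi N}\cdot\frac{r^2N^2}{\epsilon^2}\cdot2y^2\ge r^2Ny^2.\qquad\square$$

### A.4 Proof of Theorems 4.3 and 4.4

The first inequality in (4.1) is the subgradient inequality. For the second, let $j=(t-1)n+i$ in the aggressive variant and $j=t$ in the lazy one. In both cases,

$$\langle g_{t,i},w_{t,i}-w_t\rangle=\langle g_{t,i},\xi_{t,i}-\delta_t\rangle+\langle g_{t,i}\Phi(s_t)^\top,M_j-M\rangle_F+\langle g_{t,i},b_j-b\rangle.$$

Sum over $t$ and $i$. In the lazy variant, $M_j$ and $b_j$ do not depend on $i$, so the sum over $i$ turns $g_{t,i}$ into $G_t$ in the last two terms.

Each resulting sum is the linear regret of a copy of Algorithm 1. By (2.1) and the triangle inequality, the inputs of each copy have norm at most its $Q$. Proposition 4.2 therefore applies with the following parameters.

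| Copy | Competitor | $N$ | $Q$ | $\epsilon$ | Resulting bound |
|---|---|---|---|---|---|
| task $t$, either variant | $\delta_t$ | $n$ | $RL$ | $e$ | $A$, after summing over $t$ |
| matrix, aggressive | $M$ | $nT$ | $RLK$ | $\mathscr E$ | $B$ of Theorem 4.3 |
| shift, aggressive | $b$ | $nT$ | $RL$ | $E$ | $C$ of Theorem 4.3 |
| matrix, lazy | $M$ | $T$ | $nRLK$ | $\mathscr E$ | $B$ of Theorem 4.4 |
| shift, lazy | $b$ | $T$ | $nRL$ | $E$ | $C$ of Theorem 4.4 |

Adding the three bounds for each variant proves both theorems. □
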